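\documentclass{article}
\usepackage[a4paper,total={6in,8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label=\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\dH}{\dim_{\mathrm H}}
\newcommand{\kg}{k_{\mathrm g}}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cK}{\mathcal K}\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}\newcommand{\cS}{\mathcal S}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}\newcommand{\cZ}{\mathcal Z}
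\newcommand{\Ng}{\mathcal N^{\mathrm g}}
\newcommand{\A}{\boldsymbol A}\newcommand{\B}{\boldsymbol B}\newcommand{\Q}{\boldsymbol Q}
\newcommand{\X}{\boldsymbol X}\newcommand{\Y}{\boldsymbol Y}\newcommand{\Z}{\boldsymbol Z}
\newcommand{\va}{\boldsymbol a}\newcommand{\vb}{\boldsymbol b}\newcommand{\vc}{\boldsymbol c}
\newcommand{\ve}{\boldsymbol e}\newcommand{\vh}{\boldsymbol h}\newcommand{\vq}{\boldsymbol q}
\newcommand{\vu}{\boldsymbol u}\newcommand{\vv}{\boldsymbol v}\newcommand{\vz}{\boldsymbol z}
\newcommand{\zero}{\boldsymbol 0}

\begin{document}
\title{A Sharp Converse for Uniform Matrix Recovery\\ from Almost All Rank-1 Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cU$ be a Borel set of real $m\times n$ matrices, $m,n\ge2$. Riegler, Koliander, Stotz, and B\"olcskei showed that Lebesgue almost every choice of $k$ rank-1 measurements is one-to-one on $\cU$ if $\cU-\cU$ has Hausdorff dimension less than $k$. We determine how large this dimension can be when the conclusion holds. For $1\le k<mn$, the maximum is exactly
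\[
\max\big\{k+1,\ \min\{k+m,\ k+n,\ \lfloor (k+m+n+1)/2\rfloor\}\big\},
\]
and it is attained by a compact set that admits H\"older continuous recovery. If $\cU-\cU$ contains no matrix of rank 1, the dimension is at most $k+1$, as it is for general linear measurements. We also compare the two types of measurements on individual Borel sets, requiring in both cases that almost all choices succeed. The restriction to rank 1 costs at most one extra measurement, and sometimes exactly one. It can, however, save many. Concretely, there is a compact set of $n\times n$ matrices on which almost every single rank-1 measurement is one-to-one, whereas almost every choice of $n-1$ general measurements is not.
\end{abstract}

\section{Introduction}

In matrix completion, a structured matrix is to be identified from few linear measurements. Measurement matrices of rank 1 are attractive for this purpose, as they are cheap to store and to apply.

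Formally, we are given a set $\cU\subseteq\R^{m\times n}$ and observe, for an unknown $\X\in\cU$, the vector
\begin{equation}
\Phi_{\A,\B}(\X)=(\va_1\T\X\vb_1\ \dots\ \va_k\T\X\vb_k)\T,
\end{equation}
where $\A=(\va_1\dots\va_k)\in\R^{m\times k}$ and $\B=(\vb_1\dots\vb_k)\in\R^{n\times k}$. Measurements $\langle\A_i,\X\rangle=\operatorname{tr}(\A_i\T\X)$ with unrestricted $\A_i\in\R^{m\times n}$ will be called general. For which $k$ is $\Phi_{\A,\B}$ one-to-one on $\cU$ for Lebesgue almost all (a.a.) $(\A,\B)$?

For matrices of rank at most $r$, it is shown in \cite{CZ} that on the order of $(m+n)r$ random rank-1 measurements suffice, as is the case for general measurements. Algebraic varieties of matrices are treated in \cite{RWX}, and sets of small Minkowski dimension in \cite{RSB,LLB}.

The point of departure for this paper is \cite[Theorem 2.1]{RKSB}, according to which $k>\dH(\cU-\cU)$ suffices for every set $\cU$. H\"older continuous recovery is obtained in \cite[Theorem 2.2]{RKSB} under a stronger condition on the upper Minkowski dimension. These conditions coincide with those known for general measurements, see \cite{SYC,HK} and the discussion in \cite{RKSB}. No converse for the recovery of all $\X\in\cU$ is given there.

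For general measurements, such a converse follows from the Marstrand--Mattila projection theorem \cite{Mat}: if a.a.\ choices are one-to-one on a Borel set $\cU$, then $\dH(\cU-\cU)\le k+1$. Converses for the recovery of random vectors appear in \cite[Corollary IV.2]{ABDKR} and \cite[Proposition 1.4]{BGS}. Kan's example \cite[Appendix]{SYC} shows that $\dH(\cU-\cU)$ cannot be replaced by $2\dH(\cU)$. None of these results distinguishes rank-1 from general measurements, and the rank-1 matrices form a null-set, about which the projection theorem is silent.

\emph{Contributions.}
We find the largest value of $\dH(\cU-\cU)$ that is compatible with recovery from a.a.\ choices of $k$ rank-1 measurements, for all $m,n\ge2$ and $1\le k<mn$. It exceeds $k+1$ precisely when $k\le m+n-3$. For $n\times n$ matrices and a single measurement, it is $n+1$ rather than $2$. The source of the excess is the factorization $\va\T\vu\vv\T\vb=(\va\T\vu)(\vb\T\vv)$. A rank-1 measurement tests the two factors of a rank-1 matrix separately, and two sets of small Hausdorff dimension can have a large product. We show that differences of higher rank never produce an excess. Already for $2\times2$ matrices and $k=1$, this is a statement about unions of hyperbolas, for which we rely on the extension in \cite{HKLO} of Wolff's theorem on unions of circles \cite{Wolff}. Finally, we compare the numbers of rank-1 and general measurements that a given set requires. To our knowledge, no set was previously known for which generic rank-1 measurements outperform generic general ones.

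\emph{Organization of the paper.}
Section~\ref{sec:main} states the results. Section~\ref{sec:ex} constructs the sets behind all our sharpness claims. The proofs are completed in Sections~\ref{sec:thm1}--\ref{sec:prop3}, and some standard facts are verified in Appendix~\ref{app}.

\emph{Notation.}
Throughout, $m,n\ge2$, $k\ge1$, $p=m-1$, $q=n-1$, and $N=mn$. The norm $\|\cdot\|$ is Euclidean for both vectors and matrices, $\cB(\vz,r)$ is a closed ball, $\ve_i$ is a standard unit vector, and $\sigma_1$ is the largest singular value. We use $\lambda$ for Lebesgue measure, $\mathscr H^s$ for Hausdorff measure, and $\dH$ for Hausdorff dimension. The letter $C$ denotes constants that may change from line to line. The set of directions of $\cV\subseteq\R^{m\times n}$ is
\[
\cS(\cV)=\{\X/\|\X\|:\X\in\cV\setminus\{\zero\}\},
\]
and $\cA=\{\X\in\R^{m\times n}:X_{11}=1\}$ is identified with $\R^{N-1}$. We put
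\begin{equation}
\cN_k(\cV)=\{(\A,\B):\Phi_{\A,\B}(\X)=\zero\text{ for some }\X\in\cV\setminus\{\zero\}\}
\end{equation}
and let $\Ng_k(\cV)\subseteq(\R^{m\times n})^k$ be the corresponding set for general measurements. Both sets depend on $\cS(\cV)$ only. They are Lebesgue measurable if $\cV$ is analytic (a continuous image of a Borel set), and closed if $\cV$ is compact with $\zero\notin\cV$. Finally, $k_1(\cU)$ and $\kg(\cU)$ are the least $k\ge1$ for which $\cN_k(\cU-\cU)$ and $\Ng_k(\cU-\cU)$, respectively, are null-sets. Thus $k_1(\cU)\le k$ if and only if $\Phi_{\A,\B}$ is one-to-one on $\cU$ for a.a.\ $(\A,\B)\in\R^{m\times k}\times\R^{n\times k}$.

\section{Main Results}\label{sec:main}

The results are expressed in terms of the integers
\begin{equation}\label{eq:d}
e_k=\min\Big\{k+p,\ k+q,\ \Big\lceil\frac{k+p+q}{2}\Big\rceil\Big\},\qquad d_k=\max\{k,e_k\}.
\end{equation}
For $k<p+q$ we have $k<d_k=e_k\le p+q$, and for $k\ge p+q$ we have $d_k=k$. We begin with the converse.

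\begin{theorem}\label{th1}
Let $\cU\subseteq\R^{m\times n}$ be Borel with $k_1(\cU)\le k$. Then, the following holds:
\begin{enumerate}
\item The directions of the matrices of rank at least 2 in $\cU-\cU$ form a set of Hausdorff dimension at most $k$.
\item $\dH\cS(\cU-\cU)\le d_k$ and $\dH(\cU-\cU)\le d_k+1$.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{sec:thm1}. \end{proof}

Applying \cite[Proposition 2.1]{RKSB} to the set of directions shows that $k>s:=\dH\cS(\cU-\cU)$ measurements suffice. If $\cU-\cU$ contains no matrix of rank 1, Item i) therefore gives
\[
s\le k_1(\cU)\le\lfloor s\rfloor+1,
\]
which determines $k_1(\cU)$ whenever $s$ is not an integer. In this case also $\dH(\cU-\cU)\le k_1(\cU)+1$, so that the threshold of \cite{RKSB} is nearly optimal for every such set individually.

Theorem~\ref{th1} rests on two converses to the null-space property.

\begin{proposition}\label{pr1}
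If $\cV\subseteq\R^{m\times n}$ is an analytic set of matrices of rank at least 2 with $\dH\cS(\cV)>k$, then $\lambda(\cN_k(\cV))>0$.
\end{proposition}
\begin{proof} See Section~\ref{sec:prop1}. \end{proof}

\begin{proposition}\label{pr2}
If $\cV\subseteq\R^{m\times n}$ is an analytic set of matrices of rank 1 with $\dH\cS(\cV)>e_k$, then $\lambda(\cN_k(\cV))>0$.
\end{proposition}
\begin{proof} See Section~\ref{sec:prop2}. \end{proof}

The next result says that Item ii) cannot be improved, even for compact sets and H\"older continuous recovery.

\begin{theorem}\label{th2}
Let $1\le k<mn$ and $\beta=2^{-11}N^{-3}$. There is a compact set $\cU\subseteq\R^{m\times n}$ with
\[
\dH\cS(\cU-\cU)=d_k\quad\text{and}\quad\dH(\cU-\cU)=d_k+1
\]
such that, for a.a.\ $(\A,\B)\in\R^{m\times k}\times\R^{n\times k}$, some $\beta$-H\"older continuous mapping $g\colon\R^k\to\R^{m\times n}$ satisfies $g(\Phi_{\A,\B}(\X))=\X$ for all $\X\in\cU$.
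\end{theorem}
\begin{proof} See Section~\ref{sec:thm23}. \end{proof}

We have not optimized $\beta$. It is necessarily at most $2k/(d_k+1)$, since the existence of $g$ bounds the upper Minkowski dimension of $\cU$ by $k/\beta$, and hence $\dH(\cU-\cU)$ by $2k/\beta$.

Our last theorem compares the two types of measurements on the same set.

\begin{theorem}\label{th3}
The following holds:
\begin{enumerate}
\item Every Borel set $\cU\subseteq\R^{m\times n}$ satisfies
\[
k_1(\cU)-1\le\kg(\cU)\le d_{k_1(\cU)}+1\le k_1(\cU)+\min\{m,n\}.
\]
\item For $1\le k<mn$, there is a compact set $\cU$ with $k_1(\cU)\le k$ and $\kg(\cU)\ge d_k$.
\item For $1\le k\le m+n-3$, there is a compact set $\cU$ with $\kg(\cU)=k$ and $k_1(\cU)=k+1$.
\item For $m=n$, there is a compact set $\cU$ with $k_1(\cU)=1$ on which a.a.\ choices of $n-1$ general measurements fail to be one-to-one.
\end{enumerate}
\end{theorem}
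\begin{proof} See Section~\ref{sec:thm23}. \end{proof}

For $k<mn$, the largest value of $\kg$ among Borel sets with $k_1\le k$ is thus $d_k$ or $d_k+1$. We do not decide which. We also stress that our converses exhibit failure on a set of measurements of positive measure. They do not exclude the success of measurements tailored to $\cU$.

It is much easier to construct a set $\cK$ that avoids null spaces than a set $\cU$ whose differences all do so. The following result passes from the former to the latter.

\begin{proposition}\label{pr3}
Let $\X_0\in\R^{m\times n}$, and let $\cK\subseteq\X_0+[0,1]^{m\times n}$ be nonempty and compact. There are a compact set $\cU$ and a set $\cZ$ with $\dH(\cZ)\le1/4$ such that
\begin{equation}\label{eq:sandwich}
\cK\subseteq\cU-\cU\subseteq\cK\cup(-\cK)\cup\cZ.
\end{equation}
In particular, $\cN_k(\cU-\cU)$ and $\cN_k(\cK)$ differ by a null-set for every $k$, and so do $\Ng_k(\cU-\cU)$ and $\Ng_k(\cK)$. If, moreover, $\X_0=\ve_1\ve_1\T$ and $\lambda(\cN_k(\cK))=0$, then, for a.a.\ $(\A,\B)$, there is a $c>0$ with
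\begin{equation}\label{eq:holder}
\|\Phi_{\A,\B}(\Y)\|\ge c\,\|\Y\|^{1/\beta}\quad\text{for all }\Y\in\cU-\cU,
\end{equation}
where $\beta=2^{-11}N^{-3}$.
\end{proposition}
\begin{proof} See Section~\ref{sec:prop3}. \end{proof}

We close this section with known facts that will be used repeatedly.

\begin{lemma}\label{lem:std}
Let $\cV\subseteq\R^{m\times n}$.
\begin{enumerate}
\item If $\dH\cS(\cV)<k$, then $\cN_k(\cV)$ and $\Ng_k(\cV)$ are null-sets.
\item If $\cV\subseteq\cA$, then $\dH\cS(\cV)=\dH(\cV)$. If $\cV$ is analytic with $\dH\cS(\cV)>s\ge0$, then, after a permutation of rows and columns, there is a compact set $\cW\subseteq\cA$ of diameter at most 1 that consists of multiples of elements of $\cV$ and has $\dH(\cW)>s$.
\item If $\cV$ is analytic with $\dH\cS(\cV)>k$, then $\lambda(\Ng_k(\cV))>0$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app}. \end{proof}

\section{Extremal Sets}\label{sec:ex}

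For $\vu\in\R^p$ and $\vv\in\R^q$, we write $\bar\vu=(1,\vu\T)\T$ and $\bar\vv=(1,\vv\T)\T$. The mapping $(\vu,\vv)\mapsto\bar\vu\bar\vv\T$ parametrizes the rank-1 matrices in $\cA$ and is bi-Lipschitz on bounded sets.

The first example adapts the classical construction of small sets with a large product \cite[Chapter 7]{Fal}.

\begin{example}\label{ex1}
Let $k<p+q$ and $d=d_k$. We construct a compact set $\cW\subseteq\cA\cap(\ve_1\ve_1\T+[0,1/2]^{m\times n})$ with $\dH(\cW)\ge d$ and $\lambda(\cN_k(\cW))=0$.

Put $j=\max\{1,d-q\}$ and $l=\max\{1,d-p\}$. Then $j\le p$ and $l\le q$. By \eqref{eq:d}, each of the numbers $2$, $1+d-p$, $1+d-q$, and $2d-p-q$ is at most $k+1$, so that
\begin{equation}\label{eq:jl}
j+l\le k+1.
\end{equation}
Let $L_i=2^{4^i}$, $i\ge0$, and note that $\sqrt{L_i}=L_{i-1}^2$. For $\ell\ge1$, choose $J_\ell\subseteq\{1,\dots,p+q\}$ as follows. If $\ell$ is a perfect square, $J_\ell$ is empty. Otherwise $J_\ell$ has $d$ elements, of which
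\begin{itemize}
\item at most $j$ are among the first $p$ indices if $L_{i-1}<\ell\le L_i$ with $i$ odd,
\item at most $l$ are among the last $q$ indices in all other cases.
\end{itemize}
This is possible because $d\le j+q$ and $d\le l+p$. The points $\sum_\ell2^{-\ell}\omega_\ell$, with $\omega_\ell\in\{0,1\}^{p+q}$ supported on $J_\ell$, form a compact product set $\cE\times\cF\subseteq[0,1/2]^p\times[0,1/2]^q$.

If the free digits are independent and uniform, every half-open dyadic cube of side $2^{-L}$ has probability at most $2^{-d(L-\sqrt L)}$. The mass distribution principle yields $\dH(\cE\times\cF)\ge d$. On the other hand, for odd $i$, the set $\cE$ is covered by at most
\[
2^{\,pL_{i-1}+j(L_i-L_{i-1}^2)}
\]
cubes of side $2^{-L_i}$. Hence $\mathscr H^j(\cE)=0$. The even $i$ give $\mathscr H^l(\cF)=0$ in the same way.

Every linear image of $\cE$ in $\R^j$ is therefore a null-set. Integrating first over the first entries of $\va_1,\dots,\va_j$, we see that for a.a.\ $(\va_1,\dots,\va_j)$ no $\vu\in\cE$ satisfies $\va_1\T\bar\vu=\dots=\va_j\T\bar\vu=0$. Consequently, for a.a.\ $(\A,\B)$, every $\bar\vu$ with $\vu\in\cE$ is orthogonal to at most $j-1$ columns of $\A$. Likewise, every $\bar\vv$ with $\vv\in\cF$ is orthogonal to at most $l-1$ columns of $\B$. By \eqref{eq:jl}, at most $k-1$ of the products $(\va_i\T\bar\vu)(\vb_i\T\bar\vv)$ vanish. Thus $\cW=\{\bar\vu\bar\vv\T:\vu\in\cE,\vv\in\cF\}$ has the stated properties.
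\end{example}

At the critical dimension, the factorization can also work against rank-1 measurements.

\begin{example}\label{ex2}
Let $k<p+q$. We construct a compact set $\cW\subseteq\cA\cap(\ve_1\ve_1\T+[0,1]^{m\times n})$ with $\lambda(\Ng_k(\cW))=0$ and $\lambda(\cN_k(\cW))>0$.

Choose $1\le j\le p$ and $1\le l\le q$ with $j+l=k+1$. Let $\cC_0$ be the set of numbers in $[0,1]$ with base-4 digits in $\{0,1\}$, and put $\cC=\{(x+2y,y):x,y\in\cC_0\}$. The projection of $\cC$ onto the first axis is $[0,1]$. Let $\cW$ consist of all $\bar\vu\bar\vv\T$ with
\[
(u_1,v_1)\in\cC,\qquad u_2,\dots,u_j,v_2,\dots,v_l\in[0,1],
\]
and all other entries of $\vu$ and $\vv$ equal to zero.

The set $\cW$ is a bi-Lipschitz image of $\cC_0\times\cC_0\times[0,1]^{k-1}\subseteq\R^{k+1}$. This product is covered by $4^{kL}$ cubes of side $4^{-L}$, so its $\mathscr H^k$-measure is finite. Its projections onto all coordinate hyperplanes are null-sets, so it is purely $k$-unrectifiable by the area formula. The Besicovitch--Federer theorem \cite[Theorem 18.1]{Mat} states that a purely $k$-unrectifiable compact set of finite $\mathscr H^k$-measure has null image under a.a.\ linear mappings to $\R^k$. Applying it to $\cW\subseteq\R^{N-1}$ and integrating first over the $(1,1)$-entries of the measurement matrices, we get $\lambda(\Ng_k(\cW))=0$.

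Now let $\va_1,\dots,\va_j$ be close to the vectors for which $\va_i\T\bar\vu=u_i-1/2$. Then $\va_1\T\bar\vu=\dots=\va_j\T\bar\vu=0$ has a solution with $u_1,\dots,u_j\in[0,1]$ and all other entries zero. Pick $v_1\in[0,1]$ with $(u_1,v_1)\in\cC$. If $\vb_{j+1},\dots,\vb_k$ are close to the vectors for which $\vb_{j+i}\T\bar\vv=v_{i+1}-1/2$, then, whatever the value of $v_1\in[0,1]$, the equations $\vb_{j+1}\T\bar\vv=\dots=\vb_k\T\bar\vv=0$ can be solved for $v_2,\dots,v_l\in[0,1]$. Hence $\cN_k(\cW)$ has nonempty interior.
\end{example}

In the last example, general measurements fail almost surely.

\begin{example}\label{ex3}
Let $m=n$. We construct a compact set $\cK\subseteq[-1/2,1/2]^{n\times n}$ such that $\cN_1(\cK)$ and the complement of $\Ng_{n-1}(\cK)$ are null-sets.

Let $\cG\subseteq\R^n\setminus\{\zero\}$ be a dense $G_\delta$-set with $\dH(\cG)=0$, obtained by intersecting small open neighborhoods of the nonzero rational points. Put $\cV=\{\vu\vv\T:\vu,\vv\in\cG\}$. By the covering argument in Appendix~\ref{app}, a.a.\ vectors are orthogonal to no element of $\cG$. Hence $\lambda(\cN_1(\cV))=0$.

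For matrices $\A_1,\dots,\A_{n-1}$, let $\mathcal M$ be the set of pairs $(\vu,\vv)$ such that $\vu\T\A_i\vv=0$ for all $i$, and such that each of the families $(\A_i\T\vu)_i$ and $(\A_i\vv)_i$ is linearly independent. For a.a.\ choices of the $\A_i$, this set is nonempty. Indeed, take $\vu=\ve_1$, and let $\vv$ be the generalized cross product of the vectors $\A_i\T\ve_1$. The two independence conditions then hold outside an algebraic set, which is proper, as the choice $\A_i=\ve_1\ve_{i+1}\T+\ve_{i+1}\ve_1\T$ shows. By the implicit function theorem, $\mathcal M$ is a manifold, and both projections $\mathcal M\to\R^n$ are open. The two preimages of $\cG$ are thus dense $G_\delta$-subsets of $\mathcal M$, and they intersect by Baire's theorem.

So, for a.a.\ $(\A_i)_i$, there are $\vu,\vv\in\cG$ with $\vu\T\A_i\vv=0$ for all $i$. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec}, they can be chosen as Lebesgue measurable functions of $(\A_i)_i$. By Lusin's theorem, these functions are continuous on each of countably many compact sets whose union has null complement. The corresponding matrices $\vu\vv\T$ form compact sets $\cK_1,\cK_2,\ldots\subseteq\cV$. Choose $t_i>0$ with $t_i\cK_i\subseteq\cB(\zero,2^{-i})$. Then $\cK=\{\zero\}\cup\bigcup_it_i\cK_i$ is as required.
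\end{example}

\section{Proof of Theorem~\ref{th1}}\label{sec:thm1}

The set $\cU-\cU$ is analytic, and so are its subsets of matrices of rank 1 and of rank at least 2. Since $\cN_k(\cU-\cU)$ is a null-set, Proposition~\ref{pr1} gives Item i). Together with Proposition~\ref{pr2}, it gives $\dH\cS(\cU-\cU)\le\max\{k,e_k\}=d_k$. Finally, $(\cU-\cU)\setminus\{\zero\}$ lies in a locally Lipschitz image of $(0,\infty)\times\cS(\cU-\cU)$, a set of dimension at most $d_k+1$. \qed

\section{Proof of Proposition~\ref{pr1}}\label{sec:prop1}

We use induction on $k$. The case $k=1$ is Lemma~\ref{lem:one} below. For the inductive step, we bound the dimension of slices from below by testing them against a random set, a device going back to Hawkes \cite{Haw}.

Let $k\ge2$. By Item ii) in Lemma~\ref{lem:std}, it suffices to consider a compact set $\cW$ of matrices of rank at least 2 that lies in a unit cube of $\cA$ and has $\dH(\cW)>k$. Fix $\gamma$ with $k-1<\gamma<\dH(\cW)-1$. Perform fractal percolation on the cube, retaining each closed dyadic child of a retained cube independently with probability $2^{-\gamma}$. Let $\Gamma_\ell$ be the union of the retained cubes of generation $\ell$, and $\Gamma=\bigcap_\ell\Gamma_\ell$. By \cite[Theorem 9.5]{MP}, every closed subset $\cF$ of the cube has the following properties:
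\begin{enumerate}[label=(\alph*)]
\item If $\dH(\cF)<\gamma$, then $\cF\cap\Gamma=\emptyset$ almost surely.
\item If $\dH(\cF)>\gamma$ and $\varepsilon>0$, then $\dH(\cF\cap\Gamma)\ge\dH(\cF)-\gamma-\varepsilon$ with positive probability.
\end{enumerate}
Put $\cW_{\va,\vb}=\{\X\in\cW:\va\T\X\vb=0\}$. By (b), we have $\dH(\cW\cap\Gamma)>1$ with positive probability. On this event, Lemma~\ref{lem:one} gives
\[
\lambda\{(\va,\vb):\cW_{\va,\vb}\cap\Gamma\ne\emptyset\}>0.
\]
The condition $\cW_{\va,\vb}\cap\Gamma\ne\emptyset$ is jointly measurable in $(\va,\vb)$ and the percolation, since by compactness it is equivalent to $\cW_{\va,\vb}\cap\Gamma_\ell\ne\emptyset$ for all $\ell$. By Fubini's theorem, there is thus a set of pairs $(\va,\vb)$ of positive measure for which $\cW_{\va,\vb}$ meets $\Gamma$ with positive probability. For these pairs, (a) implies $\dH(\cW_{\va,\vb})\ge\gamma>k-1$, and the induction hypothesis yields $\lambda(\cN_{k-1}(\cW_{\va,\vb}))>0$. Now $\cN_{k-1}(\cW_{\va,\vb})$ is the section of the closed set $\cN_k(\cW)$ at $(\va_k,\vb_k)=(\va,\vb)$. Another application of Fubini's theorem finishes the proof. \qed

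\begin{lemma}\label{lem:one}
Proposition~\ref{pr1} holds for $k=1$.
\end{lemma}
\begin{proof}
First let $m=n=2$. We may replace $\cV$ by a compact set $\cW\subseteq\cA$ of invertible matrices with $\dH(\cW)>1$. Passing to a subset and, if necessary, changing the sign of the second column, we may assume that $\det\X<0$ on $\cW$. For $\va=(x,1)\T$ and $\vb=(y,1)\T$, we have
\[
\va\T\X\vb=(x+X_{21})(y+X_{12})+\det\X.
\]
This expression vanishes if $(x,y)$ lies on the arc $\vz+t\vc([0,1])$, where
\[
\vz=(-X_{21},-X_{12}),\qquad t=\sqrt{-\det\X},\qquad\vc(\tau)=\Big(1+\tau,\frac1{1+\tau}\Big).
\]
The mapping $\X\mapsto(\vz,t)$ is a diffeomorphism from $\{\X\in\cA:\det\X<0\}$ onto $\R^2\times(0,\infty)$, and $\det(\vc',\vc'')=2(1+\tau)^{-3}\ne0$. By Lemma~\ref{lem:wolff} below, the union of these arcs over $\X\in\cW$ has positive area. As $\cN_1(\cW)$ is invariant under rescaling of $\va$ and of $\vb$, it has positive measure.

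Next, we show that the statement for $m\times2$ matrices implies that for $m\times n$ matrices. Since the statement is invariant under transposition, this takes us from $2\times2$ to $2\times m$, hence to $m\times2$, and then to $m\times n$. We may assume that $\cV$ is a compact subset of the unit sphere. Take $\cV'$ and $\cQ$ from Lemma~\ref{lem:compress} below. For a.a.\ $\Q\in\cQ$, the statement for $m\times2$ matrices applies to $\cV'\Q$ and gives
\[
\lambda\{(\va,\vh)\in\R^m\times\R^2:(\va,\Q\vh)\in\cN_1(\cV)\}>0.
\]
The closed set of triples $(\va,\vh,\Q)$ with $(\va,\Q\vh)\in\cN_1(\cV)$ therefore has positive measure. This is impossible if $\cN_1(\cV)$ is a null-set, because $(\va,\Q)\mapsto(\va,\Q\vh)$ is linear and onto for every $\vh\ne\zero$.
\end{proof}

\begin{lemma}[{\cite[Theorem 1.3 and Remark 1]{HKLO}}]\label{lem:wolff}
Let $\vc\colon[0,1]\to\R^2$ be smooth with $\det(\vc',\vc'')\ne0$ everywhere, and let $\cF\subseteq\R^2\times(0,\infty)$ be compact with $\dH(\cF)>1$. Then $\bigcup_{(\vz,t)\in\cF}(\vz+t\vc([0,1]))$ has positive Lebesgue measure.
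\end{lemma}

This is the planar case, with one dilation parameter, of the cited result. For circles it is due to Wolff \cite{Wolff}.

\begin{lemma}\label{lem:compress}
Let $\cV\subseteq\R^{m\times n}$ be a compact set of matrices of unit norm and rank at least 2 with $\dH(\cV)>1$. There are a compact set $\cV'\subseteq\cV$ and a nonempty open set $\cQ\subseteq\R^{n\times2}$ such that $\X\Q$ has rank 2 for all $\X\in\cV'$ and $\Q\in\cQ$, and $\dH\cS(\cV'\Q)>1$ for a.a.\ $\Q\in\cQ$.
\end{lemma}
\begin{proof}
By Frostman's lemma, $\cV$ carries a nonzero finite measure $\mu$ with $\iint\|\X-\Y\|^{-s}\,d\mu\,d\mu<\infty$ for some $s\in(1,3/2)$. Pick $\X_*$ in its support and $\Q_*$ such that $\X_*\Q_*$ has rank 2. Let $\cV'=\cV\cap\cB(\X_*,r)$, and let $\cQ$ be the open ball of radius $r$ around $\Q_*$. We take $r\le1/2$ so small that $\X\Q$ has rank 2 on $\cV'\times\overline{\cQ}$. Writing $\Q=(\vq_1\ \vq_2)$, we have $\|\X\vq_1\|\ge1/C$ on this set. Put
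\[
D_{\Q}(\X,\Y)=\Big\|\frac{\X\Q}{\|\X\Q\|}-\frac{\Y\Q}{\|\Y\Q\|}\Big\|.
\]
We claim that, for distinct $\X,\Y\in\cV'$ and all $\eta>0$,
\begin{equation}\label{eq:trans}
\lambda\{\Q\in\cQ:D_{\Q}(\X,\Y)\le\eta\|\X-\Y\|\}\le C\eta^{3/2},
\end{equation}
with $C$ independent of $\X$, $\Y$, and $\eta$. As $s<3/2$, this implies $\int_{\cQ}D_{\Q}(\X,\Y)^{-s}\,d\Q\le C\|\X-\Y\|^{-s}$. The image of $\mu|_{\cV'}$ on $\cS(\cV'\Q)$ then has finite $s$-energy for a.a.\ $\Q\in\cQ$, which proves the lemma.

To establish \eqref{eq:trans}, write $\Y=\kappa\X+\rho\Z$ with $\|\Z\|=1$, $\langle\Z,\X\rangle=0$, and $\rho>0$. Since $\|\X-\Y\|\le1$, we have $\kappa\in[0,1]$, and thus $\rho^2=1-\kappa^2\ge1-\kappa=\|\X-\Y\|^2/2$. If $\Q$ belongs to the set in \eqref{eq:trans}, then $\Y\Q$ is within $C\eta\|\X-\Y\|$ of a multiple of $\X\Q$. Hence, for some $\theta\in\R$,
\begin{equation}\label{eq:theta}
\|(\Z-\theta\X)\vq_i\|\le C\eta,\qquad i=1,2.
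\end{equation}
The inequality for $i=1$ implies that $\theta$ is within $C\eta$ of $\theta_0=\langle\Z\vq_1,\X\vq_1\rangle/\|\X\vq_1\|^2$, which does not depend on $\vq_2$. Therefore, $\|(\Z-\theta_0\X)\vq_2\|\le C\eta$. Because $\|\Z-\theta_0\X\|\ge1$, this confines $\vq_2$, for given $\vq_1$, to a slab of width $C\eta$.

It remains to show that $\vq_1$ is confined to a set of measure $C\eta^{1/2}$. By \eqref{eq:theta}, all $2\times2$ minors of $(\Z\vq_1\ \ \X\vq_1)$ have modulus at most $C\eta$. These minors are quadratic forms in $\vq_1$. Suppose that they all vanish identically. Then $\Z\vq=\theta(\vq)\X\vq$ whenever $\X\vq\ne\zero$. If $\X\vq$ and $\X\vq'$ are linearly independent, considering $\vq+\vq'$ shows that $\theta(\vq)=\theta(\vq')$. As $\X$ has rank at least 2, any two vectors outside its kernel can be compared in this way with a common third one. So $\theta(\cdot)$ is constant and $\Z$ is a multiple of $\X$, a contradiction. By compactness of the set of admissible pairs $(\X,\Z)$, one of the forms therefore has a symmetric matrix with $\sigma_1\ge1/C$. Lemma~\ref{lem:quad} below now gives the required bound.
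\end{proof}

\begin{lemma}\label{lem:quad}
For every nonzero symmetric $\boldsymbol S\in\R^{r\times r}$ and all $R,\delta>0$,
\[
\lambda\{\vz\in\cB(\zero,R):|\vz\T\boldsymbol S\vz|\le\delta\}\le2(2R)^{r-1}\sqrt{2\delta/\sigma_1(\boldsymbol S)}.
\]
\end{lemma}
\begin{proof}
Use an orthonormal eigenbasis in which the first eigenvalue has modulus $\sigma_1(\boldsymbol S)$. For fixed $z_2,\dots,z_r$, the number $z_1^2$ is confined to an interval of length $2\delta/\sigma_1(\boldsymbol S)$. Hence $z_1$ is confined to a set of measure at most $2\sqrt{2\delta/\sigma_1(\boldsymbol S)}$.
\end{proof}

\section{Proof of Proposition~\ref{pr2}}\label{sec:prop2}

We follow Kaufman's Fourier-analytic approach to projections \cite{Kau}, with a product kernel in place of the Riesz kernel. By Item ii) in Lemma~\ref{lem:std}, it suffices to consider $\cW=\{\bar\vu\bar\vv\T:(\vu,\vv)\in\Sigma\}$, where $\Sigma\subseteq\R^p\times\R^q$ is compact, has diameter at most 1, and satisfies $\dH(\Sigma)>e_k$. Frostman's lemma provides $s\in(e_k,p+q]$ and a probability measure $\mu$ on $\Sigma$ with $\mu(\cB(\vz,r))\le Cr^s$ for all $\vz$ and $r$.

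We first split the measurements into two groups. There are integers $j,l\ge0$ with $j+l=k$ such that
\begin{equation}\label{eq:split}
j+q\le e_k\ \text{ if }j\ge1,\qquad l+p\le e_k\ \text{ if }l\ge1.
\end{equation}
Indeed, take $(j,l)=(0,k)$ if $e_k=k+p$, and $(j,l)=(k,0)$ if $e_k=k+q$. Otherwise $2e_k\ge k+p+q$, and we take $j=e_k-q$ and $l=k-j$. Then $l+p=k+p+q-e_k\le e_k$. Moreover, $j<k$ and $l<k$, as $e_k<\min\{k+p,k+q\}$, so both are positive.

Next, we claim that
\begin{equation}\label{eq:energy}
I=\iint\|\vu-\vu'\|^{-j}\|\vv-\vv'\|^{-l}\,d\mu(\vu',\vv')\,d\mu(\vu,\vv)<\infty,
\end{equation}
where a factor with exponent zero is omitted. Covering by balls of radius $r$ gives, for $0<r\le R\le1$,
\begin{equation}\label{eq:boxes}
\mu(\cB(\vu,r)\times\cB(\vv,R))\le C(R/r)^qr^s,\qquad\mu(\cB(\vu,R)\times\cB(\vv,r))\le C(R/r)^pr^s.
\end{equation}
If $l=0$, the first bound with $R=1$ and the inequality $s-q>j$ prove \eqref{eq:energy}. The case $j=0$ is symmetric. If $j,l\ge1$, then $j+q<s$ and $l+p<s\le p+q$, so that $l<q$. By \eqref{eq:boxes}, the set $\{\vu'=\vu\}$ has $\mu$-measure zero, and the part of the inner integral where $\|\vu-\vu'\|\le\|\vv-\vv'\|$ is at most
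\[
C\sum_{r\le R\le1}r^{-j}R^{-l}(R/r)^qr^s\le C\sum_{r\le1}r^{s-q-j}\sum_{R\le1}R^{q-l}<\infty,
\]
where $r$ and $R$ run over powers of 2. The other part is handled symmetrically.

Now let $\vh_1,\dots,\vh_j\in\R^p$ and $\vh_{j+1},\dots,\vh_k\in\R^q$ be independent standard Gaussian vectors, and put
\[
H(\vu,\vv)=(\vh_1\T\vu,\dots,\vh_j\T\vu,\vh_{j+1}\T\vv,\dots,\vh_k\T\vv).
\]
Let $\nu$ be the image of $\mu$ under $H$, and $\hat\nu(\xi)=\int e^{-\mathrm i\xi\T y}\,d\nu(y)$. Writing $\xi=(\xi',\xi'')\in\R^j\times\R^l$, we obtain
\[
\operatorname E\int|\hat\nu(\xi)|^2d\xi=\int\!\!\iint e^{-\frac12\|\xi'\|^2\|\vu-\vu'\|^2-\frac12\|\xi''\|^2\|\vv-\vv'\|^2}\,d\mu\,d\mu\,d\xi=(2\pi)^{k/2}I<\infty.
\]
Almost surely, $\nu$ thus has a square-integrable density, and $\lambda(H(\Sigma))>0$. For $(t_1,\dots,t_k)\in H(\Sigma)$, set $\va_i=(-t_i,\vh_i\T)\T$ for $i\le j$ and $\vb_i=(-t_i,\vh_i\T)\T$ for $i>j$. Then $(\A,\B)\in\cN_k(\cW)$, regardless of the remaining columns. Fubini's theorem gives $\lambda(\cN_k(\cW))>0$. \qed

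\section{Proofs of Theorems~\ref{th2} and \ref{th3}}\label{sec:thm23}

We start with Theorem~\ref{th2}. There is a compact set $\cW\subseteq\cA\cap(\ve_1\ve_1\T+[0,1/2]^{m\times n})$ with $\dH(\cW)\ge d_k$ and $\lambda(\cN_k(\cW))=0$. For $k<p+q$, this is Example~\ref{ex1}. For $p+q\le k\le N-1$, we have $d_k=k$. In this case, let $\cW$ consist of the point $\ve_1\ve_1\T$ and a sequence of compact sets shrinking to it whose dimensions increase strictly to $k$, and apply Item i) in Lemma~\ref{lem:std} to each of these sets.

The set $\cK=\{t\X:t\in[1,2],\X\in\cW\}$ lies in $\ve_1\ve_1\T+[0,1]^{m\times n}$ and has the same directions as $\cW$. It is a bi-Lipschitz image of $[1,2]\times\cW$, so $\dH(\cK)\ge d_k+1$. Let $\cU$ be the set given by Proposition~\ref{pr3}. Then $k_1(\cU)\le k$, and \eqref{eq:sandwich} together with Theorem~\ref{th1} shows that the two dimensions are as stated. By \eqref{eq:holder}, for a.a.\ $(\A,\B)$, the restriction of $\Phi_{\A,\B}$ to $\cU$ has a $\beta$-H\"older continuous inverse. It extends to $\R^k$, entry by entry, by McShane's theorem \cite{McS}.

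We turn to Theorem~\ref{th3}. With $s=\dH\cS(\cU-\cU)$, Lemma~\ref{lem:std} and Theorem~\ref{th1} give
\[
s\le\kg(\cU)\le s+1,\qquad k_1(\cU)\le s+1,\qquad s\le d_{k_1(\cU)}.
\]
Since $d_k\le k+\min\{p,q\}$, Item i) follows. The set in Theorem~\ref{th2} has $s=d_k$, which proves Item ii). Proposition~\ref{pr3} applied to Example~\ref{ex2} yields a compact set with $\kg(\cU)\le k<k_1(\cU)$, and Item i) then forces $\kg(\cU)=k$ and $k_1(\cU)=k+1$. This is Item iii). Item iv) follows from Proposition~\ref{pr3} applied to Example~\ref{ex3}, with all entries of $\X_0$ equal to $-1/2$. \qed

\section{Proof of Proposition~\ref{pr3}}\label{sec:prop3}

As in Kan's example \cite[Appendix]{SYC}, we write each element of $\cK$ as a difference by distributing blocks of its binary digits between two matrices. The additional ingredient is that the distribution depends on the element. This makes the set of all unintended differences small.

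Let $\Omega$ be the set of sequences $\omega=(\omega_\ell)_{\ell\ge1}$ in $\{0,1\}^{m\times n}$ with $\X_0+\sum_\ell2^{-\ell}\omega_\ell\in\cK$. It is compact in the product topology. A cylinder is a subset of $\Omega$ obtained by prescribing finitely many initial terms. Put $M=8N$ and $L_j=M^j$, and define blocks of integers by $I_0=\{1\}$ and $I_j=(L_{j-1},L_j]$ for $j\ge1$. Let $\Omega_2,\Omega_5,\Omega_8,\dots$ be a list in which every cylinder occurs infinitely often. Define continuous functions $\epsilon_j\colon\Omega\to\{0,1\}$ by
\[
\epsilon_j=\begin{cases}0,&j\equiv0\pmod3,\\1,&j\equiv1\pmod3,\\\text{the indicator function of }\Omega_j,&j\equiv2\pmod3,\end{cases}
\]
and set
\[
P(\omega)=\X_0+\sum_{j\ge0}\epsilon_j(\omega)\sum_{\ell\in I_j}2^{-\ell}\omega_\ell,\qquad R(\omega)=-\sum_{j\ge0}(1-\epsilon_j(\omega))\sum_{\ell\in I_j}2^{-\ell}\omega_\ell.
\]
Both mappings are continuous, so $\cU=P(\Omega)\cup R(\Omega)$ is compact. Moreover, $\{P(\omega)-R(\omega):\omega\in\Omega\}=\cK$.

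Let $j\ge1$. If $\epsilon_j=0$ on a set $\Omega'\subseteq\Omega$, then the digits in the block $I_j$ do not contribute to $P$ on $\Omega'$. Hence $P(\Omega')$ is covered by $2^{NL_{j-1}}=2^{L_j/8}$ cubes of side $2^{-L_j}$. The same holds for $R(\Omega')$ if $\epsilon_j=1$ on $\Omega'$. Consequently, each of the sets
\begin{equation}\label{eq:three}
P(\Omega)-P(\Omega),\qquad R(\Omega)-R(\Omega),\qquad P(\Omega\setminus\Omega')-R(\Omega')\quad(\Omega'\text{ a cylinder})
\end{equation}
is covered by $2^{L_j/4}$ cubes of side $2^{1-L_j}$ for infinitely many $j$. For the first set these are the $j\equiv0$, for the second the $j\equiv1\pmod3$, and for the third the $j$ with $\Omega_j=\Omega'$. All sets in \eqref{eq:three} thus have Hausdorff dimension at most $1/4$, and so does the countable union $\cZ$ of these sets and their negatives. If $\omega\ne\omega'$, some cylinder contains $\omega'$ but not $\omega$, so that $P(\omega)-R(\omega')\in\cZ$. This proves \eqref{eq:sandwich}. As $\dH\cS(\cZ)\le1/4<k$, the statements on $\cN_k$ and $\Ng_k$ follow from Item i) in Lemma~\ref{lem:std}.

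Now assume that $\X_0=\ve_1\ve_1\T$ and $\lambda(\cN_k(\cK))=0$. The set $\cU-\cU$ is the union of $\pm(P(\Omega)-R(\Omega))$ and the first two sets in \eqref{eq:three}, and we verify \eqref{eq:holder} on each part. Every matrix in the compact set $P(\Omega)-R(\Omega)$ has $(1,1)$-entry at least 1. For $(\A,\B)$ outside the null-set $\cN_k(\cU-\cU)$, the function $\|\Phi_{\A,\B}\|$ therefore has a positive minimum on this set, which gives \eqref{eq:holder} there.

On $\cD=P(\Omega)-P(\Omega)$, the first measurement alone suffices. We use a Borel--Cantelli argument as in \cite{HK} and \cite[Section 8]{RKSB}. Restrict $(\va,\vb)$ to a ball, on whose radius the constants may depend. For positive $j\equiv0\pmod3$, put
\[
\cD_j=\{\Y\in\cD:\|\Y\|\ge2^{-L_j/4}\},
\]
and choose one point $\Y_i\in\cD_j$ in each of the at most $2^{L_j/4}$ covering cubes that meet $\cD_j$. If $|\va\T\Y\vb|\le2^{-L_j}$ for some $\Y\in\cD_j$, then $|\va\T\Y_i\vb|\le C2^{-L_j}$ for some $i$. The quadratic form $(\va,\vb)\mapsto\va\T\Y_i\vb$ has a symmetric matrix with largest singular value $\sigma_1(\Y_i)/2\ge2^{-L_j/4}/(2\sqrt m)$. By Lemma~\ref{lem:quad}, the pairs $(\va,\vb)$ in question form a set of measure at most
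\[
C\,2^{L_j/4}\big(2^{-3L_j/4}\big)^{1/2}=C\,2^{-L_j/8},
\]
which is summable in $j$. For a.a.\ $(\va,\vb)$, there is hence a positive multiple $j_0$ of 3 such that $|\va\T\Y\vb|>2^{-L_j}$ for all $\Y\in\cD_j$ and all multiples $j\ge j_0$ of 3.

Given $\Y\in\cD\setminus\{\zero\}$, take the least such $j$ with $\Y\in\cD_j$. If $j=j_0$, then $|\va\T\Y\vb|>2^{-L_{j_0}}$. Otherwise $\|\Y\|<2^{-L_{j-3}/4}$, and
\[
|\va\T\Y\vb|>2^{-L_j}=\big(2^{-L_{j-3}/4}\big)^{4M^3}>\|\Y\|^{4M^3}.
\]
Since $\cD$ is bounded and $4M^3=1/\beta$, this proves \eqref{eq:holder} on $\cD$. The argument for $R(\Omega)-R(\Omega)$ is the same, with $j\equiv1\pmod3$. \qed

\appendix
\section{Proof of Lemma~\ref{lem:std}}\label{app}

For $\cN_k$, Item i) is \cite[Proposition 2.1]{RKSB} applied to $\cS(\cV)$. For $\Ng_k$, restrict the $\A_i$ to a ball. If the measurements vanish at a point within distance $r$ of a matrix $\X$ of unit norm, then $|\langle\A_i,\X\rangle|\le Cr$ for all $i$, which defines a set of measure at most $Cr^k$. As $\mathscr H^k(\cS(\cV))=0$, the set $\cS(\cV)$ can be covered by balls centered on the unit sphere whose radii have arbitrarily small $\sum_ir_i^k$. The claim follows. The same argument applies to vectors in place of matrices.

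For Item ii), note that the unit sphere is covered by the open hemispheres $\{\pm X_{ij}>0\}$, and that $\X\mapsto\X/X_{ij}$ is locally bi-Lipschitz on each of them. This gives the first statement. The second follows from countable stability of Hausdorff dimension and the fact that an analytic set of dimension greater than $s$ has a compact subset of dimension greater than $s$ \cite[Appendix B]{BP}.

For Item iii), take $\cW\subseteq\cA=\R^{N-1}$ from Item ii) with $s=k$. By the Marstrand--Mattila theorem \cite[Chapter 9]{Mat}, a.a.\ linear mappings $H\colon\R^{N-1}\to\R^k$ satisfy $\lambda(H(\cW))>0$. On $\cA$, the general measurements take the form $\boldsymbol t+H(\cdot)$, where $\boldsymbol t$ collects the $(1,1)$-entries of the $\A_i$ and $H$ their other entries. They vanish somewhere on $\cW$ whenever $-\boldsymbol t\in H(\cW)$, and Fubini's theorem completes the proof. \qed

\end{document}
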